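# What Can Be Learned with Bethe Approximations on Generic Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector of marginals is Bethe learnable if it is the unique optimum of the Bethe free energy for some parameters. This means that approximate learning and approximate inference agree with each other. It does not say that the learned model is right. We prove that the model is right whenever the marginals can be joined to independent ones by a path of bounded length that is learnable with a margin. The exact marginals of the learned model then match the data, and its exact likelihood is nearly optimal, up to an arbitrarily small error per variable. The theorem covers every finite alphabet and assumes neither correlation decay nor attractive interactions. It holds for all data simultaneously, on all but an $n^{-\Omega(n)}$ fraction of the graphs of bounded degree. On the same graphs, the Bethe approximation is an asymptotic upper bound on the log partition function of every pairwise model.

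Maximum likelihood in a graphical model requires the partition function, which is hard to compute. In practice it is often replaced by its Bethe approximation, the variational principle behind belief propagation (BP). Heinemann and Globerson [11] showed that this can fail on its own terms: Bethe inference in the learned model need not return the empirical marginals. They introduced the set $\mathcal B_{\mathcal L}$ of marginals for which it does, and left open how well the learned parameters perform for data in this set.

The difficulty is that membership in $\mathcal B_{\mathcal L}$ is a property of the approximation alone. The true model might pass through a phase transition of which the Bethe free energy shows no sign. The usual ways to exclude this assume weak interactions, attractive interactions, or random parameters chosen independently of the graph. Parameters fitted to data need not be of any of these kinds.

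We show that on a generic sparse graph there are no such hidden transitions. Our main results are:

- The log partition function is at most its Bethe approximation plus $\epsilon n$, for all parameters at once (Theorem 1). Bethe learning therefore maximizes an approximate lower bound on the true likelihood.

- Correctness propagates along paths of marginals that are learnable with a margin (Theorem 2). If such a path starts at independent marginals, Bethe learning achieves true moment matching along it. The path condition cannot be dropped.

- A marginal vector is a Bethe optimum on every cover of a graph if and only if its Bethe value is asymptotically exact on random covers of every cover (Theorem 3).

## 1 The Likelihood and Its Bethe Approximation

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ with $m$ edges. Vertex $i$ has neighbors $N(i)$ and degree $d_i\le\Delta$, and carries a variable $x_i\in[q]=\{1,\dots,q\}$. Both $\Delta$ and $q$ are fixed. The model is

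$$p_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_i\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j)\Big).$$

We write $\mu^p$ for the vector of vertex and edge marginals of a distribution $p$, and $\mu^\theta$ for that of $p_\theta$. Data with marginals $\bar\mu$ have log likelihood $\ell(\theta)=\bar\mu\cdot\theta-\log Z(\theta)$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$.

### 1.1 Canonical Parameters

Let $\mathcal M_L$ be the polytope of locally consistent marginals. For $\nu\in\mathcal M_L$ put

$$H_B(\nu)=\sum_{ij\in E}H(\nu_{ij})-\sum_i(d_i-1)H(\nu_i),\qquad F(\nu;\theta)=\nu\cdot\theta+H_B(\nu).$$

The Bethe approximation of $\log Z(\theta)$ is $F(\theta)=\max_{\nu\in\mathcal M_L}F(\nu;\theta)$. The Bethe likelihood is $\ell_B(\theta)=\bar\mu\cdot\theta-F(\theta)$. A vector belongs to $\mathcal B_{\mathcal L}$ if it is the unique maximizer of $F(\cdot\,;\theta)$ for some $\theta$.

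A positive $\mu\in\mathcal M_L$ has canonical parameters $\theta^c(\mu)$, given by

$$\theta^c_i=\log\mu_i,\qquad \theta^c_{ij}=\log\psi_{ij},\qquad \psi_{ij}(a,b)=\frac{\mu_{ij}(a,b)}{\mu_i(a)\mu_j(b)}.$$

Substituting them gives

$$-F(\nu;\theta^c(\mu))=D_B(\nu\|\mu):=\sum_{ij\in E}D(\nu_{ij}\|\mu_{ij})-\sum_i(d_i-1)D(\nu_i\|\mu_i).\tag{1}$$

Learnability can always be tested at the canonical parameters [11, Section 3.1]. Thus $\mu\in\mathcal B_{\mathcal L}$ exactly when $D_B(\nu\|\mu)>0$ for all $\nu\ne\mu$. In that case Bethe learning returns $\theta^c(\mu)$, and $F(\theta^c(\mu))=0$. The true likelihood of the learned model then differs from its Bethe likelihood by

$$\mathcal E(\mu):=-\log Z(\theta^c(\mu)).$$

### 1.2 Generic Graphs

The number of graphs on $V$ with $m$ edges is at most $n^{2m}/m!\le n^me^n$.

**Definition 1.** *A property holds for* generic graphs *if there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $m$, it fails for at most $n^{m-cn}$ graphs on $V$ with $m$ edges and maximum degree at most $\Delta$.*

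A finite conjunction of such properties again holds for generic graphs.

There are $n^me^{-O(n)}$ or more regular graphs of a given degree [3], and the same is true of the covers of any fixed graph. In these families the exceptions form a fraction $n^{-\Omega(n)}$. They remain negligible after conditioning on any event of probability $e^{-O(n)}$, such as the presence of a planted partition.

## 2 Learnability with a Margin

Our first result needs no assumption on the parameters, not even boundedness. They may be chosen after the graph is known.

**Theorem 1.** *For every $\epsilon>0$, generic graphs satisfy*

$$\log Z(\theta)\le F(\theta)+\epsilon n\qquad\text{for all }\theta.$$

*Equivalently, $\ell(\theta)\ge\ell_B(\theta)-\epsilon n$ for all parameters and all data.*

The form of the bound on the exceptions cannot be improved. There are $n^{m-n/3}e^{-O(n)}$ disjoint unions of triangles, and on these the Bethe approximation of a ferromagnet is too small by $\Omega(n)$.

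For a matching lower bound we need a quantitative version of learnability. Fix $\beta>0$ and $\kappa\in(0,1]$.

**Definition 2.** *For $\delta\ge0$, let $\mathcal B_{\mathcal L}^{\delta}$ be the set of $\mu\in\mathcal M_L$ whose entries are all at least $\beta$ and which satisfy*

$$D_B(\nu\|\mu)\ge\kappa\sum_iD(\nu_i\|\mu_i)-\delta n\qquad\text{for all }\nu\in\mathcal M_L.\tag{2}$$

The margin also controls the edge marginals. The sum of all vertex and edge divergences equals $D_B(\nu\|\mu)+\sum_id_iD(\nu_i\|\mu_i)$. Hence (2) and Pinsker's inequality give

$$\|\nu-\mu\|_2^2\le2(1+\Delta/\kappa)\big(D_B(\nu\|\mu)+\delta n\big).\tag{3}$$

In particular $\mathcal B^0_{\mathcal L}\subseteq\mathcal B_{\mathcal L}$. Conversely, by compactness, every positive learnable vector with a nondegenerate Bethe Hessian satisfies (2) with $\delta=0$ and some $\kappa>0$.

We measure the length of a path in the maximum norm, so a straight segment has length at most 1.

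**Theorem 2.** *Fix $L>0$. There is a constant $C=C(q,\Delta,\beta,\kappa,L)$ such that for every $\epsilon>0$ there is $\delta>0$ for which generic graphs have the following property. Whenever $\mu^0$ and $\bar\mu$ are joined by a path of length at most $L$ in $\mathcal B_{\mathcal L}^\delta$,*

$$|\mathcal E(\bar\mu)|+\big\|\mu^{\theta^c(\bar\mu)}-\bar\mu\big\|_2^2\le C\,|\mathcal E(\mu^0)|+\epsilon n.$$

Call $\mu^0$ *independent* if $\mu^0_{ij}=\mu^0_i\otimes\mu^0_j$ on every edge. Its canonical model is a product distribution with $Z=1$, so $\mathcal E(\mu^0)=0$. This gives our main conclusion about learning.

**Corollary 1.** *For every $L,\epsilon>0$ there is $\delta>0$ for which generic graphs have the following property. Suppose $\bar\mu$ is joined to an independent vector by a path of length at most $L$ in $\mathcal B^\delta_{\mathcal L}$. Then $\hat\theta=\theta^c(\bar\mu)$ satisfies:*

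1. *$|\log Z(\hat\theta)-F(\hat\theta)|\le\epsilon n$;*
2. *$\|\mu^{\hat\theta}-\bar\mu\|_1\le\epsilon n$;*
3. *$\ell(\hat\theta)\ge\ell(\theta)-\epsilon n\|\theta-\hat\theta\|_\infty$ for every $\theta$.*

*Proof.* Apply Theorem 2 with a smaller $\epsilon$, and decrease $\delta$ if necessary. The first claim follows because $0\le F(\hat\theta)\le\delta n$, and the second follows by Cauchy–Schwarz. The third follows from the second, since $\ell$ is concave with gradient $\bar\mu-\mu^{\hat\theta}$ at $\hat\theta$. □

For example, if $\bar\mu$ comes from a model $\theta^*$ on $G$, the third claim says that $D(p_{\theta^*}\|p_{\hat\theta})\le\epsilon n\|\theta^*-\hat\theta\|_\infty$.

## 3 From Learnability to Correctness

We split the true distribution into parts in which most pairs of variables are nearly independent (Section 3.1). Two counting arguments then apply to these parts on a generic graph. The first bounds their entropy by their Bethe entropy (Section 3.2). With the margin, this bounds their squared distance from $\mu$ by $\mathcal E(\mu)$. The second shows that their marginals are nearly stationary points of the Bethe free energy (Section 3.3). This bounds the derivative of $\mathcal E$ by the same squared distance. Consequently $\mathcal E$ grows at most exponentially along a path, and cannot escape from zero (Section 3.4).

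In Sections 3.1 and 3.2, constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $q$ and $\Delta$. In Sections 3.3 and 3.4 they may also depend on $\beta,\kappa,L$. Their values may change from line to line.

### 3.1 Splitting a Distribution into Pure Parts

Call a distribution $p$ on $[q]^V$ *pure* if

$$\sum_{i,j\in V}I(X_i;X_j)\le n^{3/2},$$

where the sum includes $i=j$. The next lemma is a form of the pinning lemma [16, 18].

**Lemma 1.** *Let $0<h\le1/2$ and $X\sim p$. There is $\eta\in[h,2h]$ with the following property. Let $U$ contain each vertex independently with probability $\eta$, independently of $X$. Let $p^Y$ be the law of $X$ given $Y=(U,X_U)$. Then*

$$\Pr(p^Y\text{ is not pure})\le\frac{\log q}{h\sqrt n},\qquad H(p)\le\mathbb EH(p^Y)+2hn\log q.$$

*Proof.* The function $g(\eta)=\sum_iH(X_i\mid Y)$ is a polynomial with values in $[0,n\log q]$ on $[0,1]$. It satisfies

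$$-g'(\eta)=\sum_{i,j}\mathbb E_U\,I(X_i;X_j\mid X_{U\setminus\{j\}})\ge\sum_{i,j}I(X_i;X_j\mid Y).$$

By the mean value theorem, the right side is at most $n\log q/h$ for some $\eta\in[h,2h]$. Markov's inequality gives the first claim. The second is the chain rule. □

For a tuple $\mathbf i=(i_1,\dots,i_r)$ of vertices, define

$$\operatorname{dep}_p(\mathbf i)=\max_{a\in[q]^r}\Big|p(X_{i_1}=a_1,\dots,X_{i_r}=a_r)-\prod_{s}p(X_{i_s}=a_s)\Big|.$$

As observed in [2], near independence of most pairs extends to most tuples.

**Lemma 2.** *If $p$ is pure, the average of $\operatorname{dep}_p(\mathbf i)$ over $\mathbf i\in V^r$ is at most $rq^rn^{-1/8}$.*

*Proof.* Fix a symbol $a$, and let $\chi_j$ be the indicator of $X_j=a$. By Pinsker's inequality and Cauchy–Schwarz,

$$\sum_{i,j}|\operatorname{Cov}(\chi_i,\chi_j)|\le\sum_{i,j}\sqrt{I(X_i;X_j)}\le n^{7/4}.\tag{4}$$

For any event $A$, choose signs $s_j$ to match those of $\operatorname{Cov}(1_A,\chi_j)$. Then

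$$\frac1n\sum_j|\operatorname{Cov}(1_A,\chi_j)|=\operatorname{Cov}\Big(1_A,\frac1n\sum_js_j\chi_j\Big)\le n^{-1/8}.$$

Use this to split off the coordinates of the tuple one at a time. Finally, bound the maximum over $a\in[q]^r$ by the sum. □

### 3.2 The Bethe Entropy Bounds the True Entropy

**Lemma 3.** *For every $\epsilon>0$, generic graphs satisfy $H(p)\le H_B(\mu^p)+\epsilon n$ for all pure distributions $p$.*

*Proof.* We attach a weight to each graph with rounded marginals. We show that the total weight is small, and that a violation of the lemma produces a very large weight.

Let $M\ge2$ be an integer that is large in terms of $\epsilon,q,\Delta$, and put

$$k=\Big\lfloor\frac{\log n}{8\log(qM^2)}\Big\rfloor.$$

A *table* is a function on $[q]$ or $[q]^2$ with values in $\{1/M,2/M,\dots,1\}$ and with sum at most $1+q^2/M$. A *decoration* of a graph assigns a table $a_i$ to each vertex and a table $b_{ij}$ to each edge. It defines

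$$w(x)=\prod_ia_i(x_i)\prod_{ij\in E}\frac{b_{ij}(x_i,x_j)}{a_i(x_i)a_j(x_j)}.$$

Consider tuples $\mathbf x=(x^1,\dots,x^k)$ of configurations, and write $\mathbf x_i\in[q]^k$ for the symbols at vertex $i$. Extend tables and $w$ to tuples by multiplying over the $k$ coordinates. Call $\mathbf x$ *balanced* if

$$\#\{i:\ a_i=a,\ \mathbf x_i=\mathbf y\}\le2n\,a(\mathbf y)\tag{5}$$

for every vertex table $a$ and every $\mathbf y\in[q]^k$. This condition does not involve the edges. The weight of the decorated graph is

$$S=\sum_{\mathbf x\text{ balanced}}w(\mathbf x).$$

*The total weight.* Fix the vertex tables and a balanced $\mathbf x$. Each extended table has sum at most $e^{kq^2/M}$. Grouping the vertices as in (5) therefore gives

$$\sum_{i,j\in V}\ \sum_b\frac{b(\mathbf x_i,\mathbf x_j)}{a_i(\mathbf x_i)a_j(\mathbf x_j)}\le4n^2M^{2q+q^2}e^{kq^2/M}.$$

Each set of $m$ decorated edges arises from at least $m!$ lists of triples $(i,j,b)$. Sum first over these lists, then over $\mathbf x$, and then over the vertex tables. The total weight of all decorated graphs with $m$ edges is at most

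$$\big(M^qe^{kq^2/M}\big)^n\,\frac{\big(4n^2M^{2q+q^2}e^{kq^2/M}\big)^m}{m!}\le n^m\big(M^Ce^{Ck/M}\big)^n\le n^me^{\epsilon kn/4}.\tag{6}$$

Here we used $n^m/m!\le e^n$ and $m\le\Delta n/2$, and took first $M$ and then $n$ large.

*The weight of a violation.* Suppose that $p$ is pure and $H(p)>H_B(\mu^p)+\epsilon n$ on $G$. Decorate $G$ by rounding each entry of $\mu^p$ up to the nearest positive multiple of $1/M$. If $t$ is rounded to $t'$, then $0\le t\log(t'/t)\le1/M$. Hence

$$\mathbb E_p\log w\ge-H_B(\mu^p)-Cn/M.\tag{7}$$

Draw $\mathbf X$ from $p^{\otimes k}$. The count in (5) has mean at most $n\,a(\mathbf y)$, and $a(\mathbf y)\ge M^{-k}$. Since $I(\mathbf X_i;\mathbf X_j)=kI(X_i;X_j)$, the argument for (4) bounds its variance by $\sqrt k\,n^{7/4}$. By Chebyshev's inequality and a union bound, $\mathbf X$ is unbalanced with probability at most

$$M^q(qM^2)^k\sqrt k\,n^{-1/4}\le M^q\sqrt k\,n^{-1/8}=o(1).$$

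Let $P$ be $p^{\otimes k}$ conditioned on being balanced. Entropies of tuples are at most $kn\log q$, and $|\log w(\mathbf x)|\le Ckn\log M$. It follows that

$$H(P)\ge kH(p)-o(kn),\qquad \mathbb E_P\log w\ge k\,\mathbb E_p\log w-o(kn).$$

The Gibbs variational inequality and (7) now give, for large $M$ and $n$,

$$\log S\ge H(P)+\mathbb E_P\log w\ge\tfrac34\epsilon kn.$$

By (6), at most $n^me^{-\epsilon kn/2}$ graphs have a decoration of this weight. Since $k$ is of order $\log n$, this number is at most $n^{m-cn}$ for some $c>0$. □

*Proof of Theorem 1.* Take a graph satisfying Lemma 3 with $\epsilon=h$. Apply Lemma 1 to $p=p_\theta$, and let $\nu$ be the random vector of marginals of $p^Y$. Then $\mathbb E\nu=\mu^\theta$, so

$$\log Z(\theta)=\theta\cdot\mu^\theta+H(p)\le\mathbb E\big[\theta\cdot\nu+H(p^Y)\big]+Chn.$$

When $p^Y$ is pure, $H(p^Y)\le H_B(\nu)+hn$. The remaining event has probability $o(1)$, and on it $H(p^Y)\le H_B(\nu)+Cn$. Thus, for large $n$ and all $\theta$,

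$$\log Z(\theta)\le\mathbb EF(\nu;\theta)+Chn.\tag{8}$$

Since $F(\nu;\theta)\le F(\theta)$, it suffices to choose $h$ small. □

### 3.3 Pure Parts Are Nearly Stationary

Once the variables in $U$ are fixed, they act on the others only through external fields. The conditional distribution can therefore be described without saying which free vertices share a neighbor in $U$. This suggests that such vertices look like a random tuple.

**Lemma 4.** *Fix a finite set $\Theta\subset\mathbb R$ and $\gamma>0$. Generic graphs have the following property. Let $\theta$ have entries in $\Theta$, let $U\subseteq V$ and $x_U\in[q]^U$, and suppose that $p'=p_\theta(\cdot\mid x_U)$ is pure. Then at most $\gamma n$ vertices $i\in U$ have $\operatorname{dep}_{p'}(N(i))>\gamma$.*

*Proof.* Call such a vertex *bad*. Variables in $U$ are constant under $p'$, so badness depends only on $N(i)\setminus U$. We describe a graph that violates the lemma in three steps.

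First, specify $U$, $x_U$, the set of bad vertices, and the number $r_i=|N(i)\setminus U|$ for each $i\in U$. There are $e^{O(n)}$ choices.

Second, specify the $m_0=m-\sum_{i\in U}r_i$ edges that do not cross between $U$ and its complement. Also specify the parameters of the edges outside $U$, and the effective fields

$$\theta_j(\cdot)+\sum_{i\in N(j)\cap U}\theta_{ij}(x_i,\cdot),\qquad j\notin U.$$

Each entry of a field is a sum of at most $\Delta+1$ elements of $\Theta$. So there are at most $n^{m_0}K^n$ choices, where $K=K(q,\Delta,\Theta)$. The data specified so far determine $p'$.

Third, specify the tuple $N(i)\setminus U$ for each $i\in U$. There are at most $n^{r_i}$ choices. If $i$ is bad, Lemma 2 and Markov's inequality reduce this to

$$n^{r_i}\cdot\Delta q^\Delta n^{-1/8}/\gamma\le n^{r_i-1/9}$$

for large $n$. Altogether there are at most $e^{O(n)}K^nn^{m-\gamma n/9}$ descriptions. □

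For a distribution $p'$, let

$$e_i(p')=\sum_ap'(X_i=a)\,\operatorname{dep}_{p'(\cdot\mid X_i=a)}(N(i)).$$

This measures how far the neighbors of $i$ are from being independent given $X_i$. When these quantities vanish for a Gibbs distribution, its marginals form a BP fixed point. We need the following approximate consequence.

**Lemma 5.** *Let $\mu,\mu'\in\mathcal M_L$ have entries at least $\beta$, with $\|\mu'-\mu\|_\infty\le h\le1$. Suppose $\|\theta-\theta^c(\mu)\|_\infty\le h^2$, and let $\nu$ be the marginals of $p'=p_\theta(\cdot\mid x_U)$. Then*

$$\big|(\theta^c(\mu')-\theta^c(\mu))\cdot\nu\big|\le Ch\Big(\|\nu-\mu\|_2^2+\sum_ie_i(p')+|U|+hn\Big).$$

The proof is a local calculation, given in Appendix A. What matters is that the bound is quadratic in $\nu-\mu$. A linear bound would allow the error to grow away from zero.

### 3.4 Following a Path

*Proof of Theorem 2.* Fix $h\in(0,1/2]$ and put $\delta=h$. No constant $C$ below depends on $h$. Let $\Theta$ consist of the multiples of $h^2$ of absolute value at most $1+2\log(1/\beta)$. Take $n$ large, and take a graph satisfying Lemma 3 with $\epsilon=h$ and Lemma 4 with $\gamma=h^2$.

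*Step 1: the error controls the marginals.* Let $\mu\in\mathcal B^\delta_{\mathcal L}$ and $\|\theta-\theta^c(\mu)\|_\infty\le h^2$. Apply Lemma 1 to $p_\theta$, and let $\nu$ be the marginals of $p^Y$. Replacing $\theta$ by $\theta^c(\mu)$ changes $\log Z$ and $F(\nu;\cdot)$ by $O(h^2n)$. Thus (1) and (8) give

$$\mathbb ED_B(\nu\|\mu)\le\mathcal E(\mu)+Chn.$$

Combine this with (3). For a suitable constant $C_0$, the quantity $u(\mu)=\mathcal E(\mu)+C_0hn$ satisfies

$$u(\mu)\ge hn,\qquad\mathbb E\|\nu-\mu\|_2^2\le C\,u(\mu).\tag{9}$$

*Step 2: one step along the path.* Let $\mu,\mu'\in\mathcal B^\delta_{\mathcal L}$ with $\|\mu'-\mu\|_\infty\le h$. Obtain $\theta$ by rounding $\theta^c(\mu)$ to $\Theta$, and define $p^Y$ and $\nu$ as in Step 1.

The set $U\cup\{i\}$ has the law of $U$ conditioned on containing $i$. Hence Lemmas 1 and 4 give

$$\mathbb E\sum_ie_i(p^Y)=\frac1\eta\,\mathbb E\sum_{i\in U}\operatorname{dep}_{p^Y}(N(i))\le\frac{2h^2n+o(n)}h\le3hn.\tag{10}$$

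The function $\log Z$ is convex, with gradient $\mathbb E\nu$ at $\theta$. Allowing for the rounding, we obtain

$$\log Z(\theta^c(\mu'))\ge\log Z(\theta^c(\mu))+\mathbb E\big[(\theta^c(\mu')-\theta^c(\mu))\cdot\nu\big]-Ch^2n.$$

Apply Lemma 5, together with (9), (10) and $\mathbb E|U|\le2hn$. The result is

$$u(\mu')\le u(\mu)+Ch\big(u(\mu)+hn\big)\le(1+2Ch)\,u(\mu).$$

*Step 3: the whole path.* Divide the path into at most $\lceil L/h\rceil$ pieces of length at most $h$. Iterating Step 2 yields

$$u(\bar\mu)\le C\,u(\mu^0)\le C\big(|\mathcal E(\mu^0)|+C_0hn\big).$$

By (9), $|\mathcal E(\bar\mu)|\le C\,u(\bar\mu)$. Finally, apply Step 1 with $\theta=\theta^c(\bar\mu)$ exactly. Jensen's inequality gives $\|\mu^{\theta}-\bar\mu\|_2^2\le C\,u(\bar\mu)$. Choosing $h$ small in terms of $\epsilon$ completes the proof. □

### 3.5 An Exact Criterion for Graph Covers

An $N$-cover of a graph replaces each vertex by $N$ copies, and each edge by a perfect matching between the corresponding copies. Parameters and marginals lift to covers by copying. In a random $N$-cover the matchings are uniform and independent. Theorem 1 gives a criterion for covers that needs neither a margin nor a path.

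**Theorem 3.** *Let $\mu$ be a positive, locally consistent vector on a fixed graph $G_0$. The following are equivalent:*

1. *On every finite cover of $G_0$, the lift of $\mu$ maximizes $F(\cdot\,;\theta^c(\mu))$.*
2. *For every finite cover $G_1$ of $G_0$, random $N$-covers of $G_1$ satisfy $\mathcal E(\mu)/N\to0$ in probability.*

*If these hold and $\mu$ is learnable on $G_0$, then the exact marginals of a random $N$-cover of $G_0$, averaged over the copies of each vertex and edge, converge to $\mu$ in probability.*

*Proof.* Write $\theta=\theta^c(\mu)$. If $G_1$ is an $N_1$-cover of $G_0$, let $f(G_1)$ be its Bethe value $F(\theta)$ divided by $N_1$. Then $f(G_1)\ge0$, and $f^*=\sup_{G_1}f(G_1)$ is finite. The first condition says that $f^*=0$.

Let $Z$ be the partition function of a random $N$-cover of $G_1$, and put $s=NN_1$. By Vontobel's count [20], $\mathbb EZ$ is a sum of terms $\exp(NF(\nu;\theta)+o(N))$. The sum is over the locally consistent $\nu$ on $G_1$ whose entries are multiples of $1/N$. These are polynomially many and become dense, so

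$$\mathbb EZ=e^{sf(G_1)+o(s)}.$$

By Markov's inequality, $\log Z\le sf(G_1)+o(s)$ with high probability.

By Theorem 1, $Z\le e^{s(f^*+\epsilon)}$ outside an event of probability $s^{-\Omega(s)}$. That event contributes negligibly to $\mathbb EZ$, because $Z\le e^{O(s)}$ always. For large $N$ it follows that

$$\Pr(Z\ge\mathbb EZ/2)\ge e^{-s(f^*-f(G_1)+2\epsilon)}.$$

Switching two edges of a matching changes $\log Z$ by a bounded amount. Azuma's inequality therefore gives

$$\Pr\big(|\log Z-\mathbb E\log Z|\ge ts\big)\le2e^{-t^2s/C},$$

where $C$ depends only on $G_0$ and $\theta$. Comparing the last two bounds and letting $\epsilon\to0$, we find that with high probability

$$f(G_1)-\sqrt{C(f^*-f(G_1))}-o(1)\le\frac{\log Z}s\le f(G_1)+o(1).$$

If $f^*=0$, this is the second condition. If $f^*>0$, choose $G_1$ with $f(G_1)$ close enough to $f^*$ to make the left side positive. The second condition then fails.

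For the last claim, take $G_1=G_0$ and let $\tilde\mu$ be the averaged marginals. Fix a direction $\xi$ and $t>0$. Convexity of $\log Z$ and the upper bound above, applied to $\theta+t\xi$, give with high probability

$$t\,\xi\cdot\tilde\mu\le F(\theta+t\xi)-F(\theta)+o(1).$$

Learnability makes $F$ differentiable at $\theta$ with gradient $\mu$. Divide by $t$, let $t\to0$, and let $\xi$ range over the signed coordinate vectors. □

## 4 Related Work

The set $\mathcal B_{\mathcal L}$ was introduced in [11], and a local version of it by Pitkow, Ahmadian and Miller [17]. Both works study when Bethe learning and Bethe inference agree with each other. Heinemann and Globerson later obtained learning guarantees on graphs of large girth, using a bound on the interactions that forces correlation decay [12]. Leisenberger, Knoll and Pernkopf [14] relate changes in the shape of the Bethe free energy to its loss of accuracy in experiments. Theorem 2 is a rigorous statement of that kind. Some condition on the instance is to be expected, since estimation from marginals alone is hard in general [15].

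Exactness of the Bethe approximation on sparse graphs has a large literature. Dembo, Montanari and Sun [8] also interpolate along a path of models. They need control of the true local marginals along it, which they obtain from uniqueness on the tree or from properties of specific models. Galanis, Štefankovič and Vigoda [10] treat homogeneous models on random bipartite regular graphs. Coja-Oghlan et al. [6] locate the end of the replica symmetric phase for random factor graphs under symmetry and convexity assumptions. These results give sharper information within their scope. Our hypothesis concerns only the Bethe free energy, and it allows arbitrary parameters that depend on the graph. Other results rely on special structure, such as Ruozzi's lower bound for attractive binary models [19] and the girth bounds of Dong and Jain for the permanent [9].

Our proofs use several existing ideas. Pinning is due to Montanari [16] and to Raghavendra and Tan [18]. Jain, Koehler and Risteski [13] used it to control the mean field approximation. Coja-Oghlan and Perkins [7] used it to decompose Gibbs measures of random factor graphs into approximate BP fixed points. Lemma 4 is a version of their cavity independence that is uniform over parameters. Counting graphs together with their colorings to obtain the Bethe entropy appears in work of Bowen [4], Vontobel [20], and Backhausz and Szegedy [1]. Lemma 3 applies such a count to about $\log n$ samples from a pure distribution, which makes the bound hold for all such distributions at once.

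## 5 Illustrating the Conditions

The simplest path is the segment on which the vertex marginals stay fixed and

$$\mu^t_{ij}=t\,\mu_{ij}+(1-t)\,\mu_i\otimes\mu_j,\qquad0\le t\le1.$$

If $\mu$ has entries at least $\beta$, the segment has entries at least $\beta^2$. We give two conditions under which the whole segment has a margin, so that Corollary 1 applies. Below, $D_i=D(\nu_i\|\mu_i)$.

**Lemma 6.** *Every $\mu^t$ satisfies (2) with $\delta=0$ if either of the following holds.*

1. *The largest eigenvalue of $\Psi$ is at most $2(1-\kappa)$. Here $\Psi$ is the symmetric $nq\times nq$ matrix with entries $\psi_{ij}(a,b)-1$ on the edges and zero elsewhere.*
2. *For every edge $ij$ and every distribution $\nu_{ij}$, we have $D(\nu_{ij}\|\mu_{ij})\ge\alpha_iD_i+\alpha_jD_j$, where $\alpha_i=1-(1-\kappa)/d_i$.*

*Proof.* For the first condition, put $z_i=\nu_i-\mu_i$ and rewrite (1) as

$$D_B(\nu\|\mu)=\sum_iD_i-\sum_{ij\in E}\big[\nu_{ij}\cdot\log\psi_{ij}-D(\nu_{ij}\|\nu_i\otimes\nu_j)\big].$$

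By the Gibbs inequality, each bracket is at most $\log(\nu_i^\top\psi_{ij}\nu_j)\le z_i^\top\Psi_{ij}z_j$. The brackets therefore sum to at most $\frac12z^\top\Psi z\le(1-\kappa)\|z\|_2^2$. Since $z_i$ sums to zero, $\|z_i\|_2^2\le\frac12\|z_i\|_1^2\le D_i$, and (2) follows. Passing to $\mu^t$ replaces $\Psi$ by $t\Psi$.

The second condition gives (2) on summing over the edges. By the Gibbs variational principle [5], it is equivalent to

$$\mathbb E_{\mu_{ij}}\big[f(X_i)^{\alpha_i}g(X_j)^{\alpha_j}\big]\le(\mathbb E_{\mu_i}f)^{\alpha_i}(\mathbb E_{\mu_j}g)^{\alpha_j}\qquad\text{for all }f,g\ge0.$$

The left side is linear in $\mu_{ij}$, and the inequality holds for $\mu_i\otimes\mu_j$ by Jensen's inequality. So it holds along the segment. □

The second condition is an edgewise norm bound of the kind used in [10]. The first takes a simple form for unbiased $\pm1$ variables: the matrix of edge correlations $c_{ij}=\mathbb E X_iX_j$ must have largest eigenvalue at most $1-\kappa$. Because the entries are signed, this allows correlations of order $1/\sqrt d$ on a $d$-regular graph. Uniqueness on the tree allows only order $1/d$.

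We now show that a margin at the endpoint alone is not enough. Let $G$ be $d$-regular with $d\ge3$, and suppose its least adjacency eigenvalue is at least $-d+\sigma$, where $\sigma=1/10$. Random regular graphs have this property with high probability [21]. It says that

$$\sum_{ij\in E}(y_i+y_j)^2\ge\sigma\sum_iy_i^2\qquad\text{for all }y\in\mathbb R^n.\tag{11}$$

Take $\pm1$ variables and the locally consistent vector $\mu_{ij}(a,b)=(1-cab)/4$, where $c<1$ is a constant close to 1. Given $\nu$, let $y_i$ be the mean of $\nu_i$, so that $D_i\le y_i^2$. The Gibbs inequality gives, for all real $t$,

$$D(\nu_{ij}\|\mu_{ij})\ge t(y_i+y_j)-\tfrac{1-c}2(\cosh2t-1).$$

Put $K=d/\sigma$. If $c$ is close enough to 1, the last term is at most $t^2/(4K)$ for all $|t|\le4K$. Choosing $t=2K(y_i+y_j)$ yields $D(\nu_{ij}\|\mu_{ij})\ge K(y_i+y_j)^2$. By (11), $\mu$ satisfies (2) with $\kappa=1$ and $\delta=0$.

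On the other hand, apply (11) to sign vectors. It shows that every genuine distribution has average edge correlation at least $-1+\sigma/d$. For $c>1-\sigma/(2d)$, the learned model therefore misses $\mu$ by $\Omega(n)$. Theorem 2 implies that no path of bounded length from $\mu$ to independence keeps a uniform margin and uniformly positive entries.

## 6 Discussion

Bethe learnability was defined as an internal consistency property of an approximation. On generic sparse graphs it also has consequences for the true model. Every Bethe likelihood is an approximate lower bound on the true one. On the part of the learnable set that is robustly connected to independence, the canonical parameters approximately solve the exact maximum likelihood problem. These parameters are computed from the marginals in linear time.

The results have limits. The errors are averages over variables, and the required $n$ grows quickly as $\epsilon$ decreases. Genericity is established by counting, so we do not identify explicit graphs, and we do not claim that large girth alone suffices. We also have no efficient test for the margin beyond sufficient conditions such as Lemma 6.

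The main question left open is a converse to Corollary 1. If a vector is learnable with a margin and its Bethe likelihood is asymptotically exact, must it be connected to independence? A positive answer would identify the trustworthy part of $\mathcal B_{\mathcal L}$ from the Bethe free energy alone.

## A Proof of Lemma 5

For vectors $u,v$ indexed like marginals, write

$$\langle u,v\rangle_B=\sum_{ij\in E}u_{ij}\cdot v_{ij}-\sum_i(d_i-1)\,u_i\cdot v_i.$$

Logarithms and quotients are taken entrywise. Local consistency of $\nu$ gives $\theta^c(\mu)\cdot\nu=\langle\log\mu,\nu\rangle_B$.

Put $z=\mu'-\mu$. Each vertex or edge table of $z$ sums to zero, and $z_{ij}$ has marginals $z_i$ and $z_j$. Since $\log\mu'-\log\mu=z/\mu+O(h^2)$,

$$(\theta^c(\mu')-\theta^c(\mu))\cdot\nu=\langle z,\nu/\mu-1\rangle_B+O(h^2n).\tag{12}$$

The parameters and degrees are bounded. Hence every assignment to at most $\Delta+1$ variables outside $U$ has $p'$-probability at least $1/C$.

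Define $\rho=\log(\nu/\mu)$ on the tables that do not involve $U$, and $\rho=0$ on the $O(|U|)$ remaining tables. Then $\rho$ is bounded. On the former tables, $\nu/\mu-1=\rho+O((\nu-\mu)^2)$. Therefore

$$\langle z,\nu/\mu-1\rangle_B=\langle z,\rho\rangle_B+O(h)\big(\|\nu-\mu\|_2^2+|U|\big).\tag{13}$$

It remains to bound $\langle z,\rho\rangle_B$. For each vertex put

$$R_i(x_i,x_{N(i)})=\sum_{j\in N(i)}\rho_{ij}(x_i,x_j)-(d_i-1)\rho_i(x_i).$$

Let $\omega_i$ be the largest change in $R_i$ that can result from changing $x_i$ alone.

Suppose that neither $i$ nor any of its neighbors lies in $U$. The definition of $e_i=e_i(p')$ and the lower bound on probabilities give

$$\log p'(x_i,x_{N(i)})=\sum_{j\in N(i)}\log\nu_{ij}(x_i,x_j)-(d_i-1)\log\nu_i(x_i)+O(e_i).$$

The conditional law of $X_i$ given its neighbors is proportional to $\exp(\theta_i+\sum_j\theta_{ij})$. So, for some function $r$ that does not depend on $x_i$,

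$$\log p'(x_i,x_{N(i)})=\sum_{j\in N(i)}\log\mu_{ij}(x_i,x_j)-(d_i-1)\log\mu_i(x_i)+r(x_{N(i)})+O(h^2).$$

Subtracting shows that $\omega_i=O(e_i+h^2)$. There are at most $(\Delta+1)|U|$ other vertices, and for them $\omega_i=O(1)$. Thus

$$\sum_i\omega_i\le C\Big(\sum_ie_i+|U|+h^2n\Big).\tag{14}$$

For an edge $ij$, the mixed difference of $R_i$ in the variables $x_i,x_j$ equals the mixed difference of $\rho_{ij}$. It is at most $2\omega_i$ in absolute value. Hence

$$\rho_{ij}(a,b)=\rho_{ij}(a,1)+\rho_{ij}(1,b)-\rho_{ij}(1,1)+O(\omega_i).$$

Multiply by $z_{ij}(a,b)$, sum over symbols and edges, and collect the terms belonging to each vertex. This gives

$$\langle z,\rho\rangle_B=\sum_i\sum_az_i(a)\,R_i(a,1,\dots,1)+O\Big(h\sum_i\omega_i\Big).$$

Since $z_i$ sums to zero, the inner sum is $O(h\omega_i)$. Combining this with (12), (13) and (14) proves the lemma. □
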